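\documentclass{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dive}{div}

\title[Deterministic control of nonlinear SDEs: a critical exponent]{Deterministic control of nonlinear SDEs with stochastic drift: a critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

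\begin{document}

\begin{abstract}
Let $X$ solve $dX=[b(X)+z(t)]dt+\sigma(X)dW$ in $\R^d$, $d\ge2$, where $z$ is bounded and adapted to the $r$-dimensional Brownian motion $W$. We ask when $z$ can be replaced by a deterministic function of time with arbitrarily small error in $L^p(\Omega\times(0,T))$. Here $b$ is a polynomial of degree $k\ge2$ satisfying a non-explosion condition, and $\sigma$ is smooth, Lipschitz and of growth order less than $(k-1)/2$. For $p\ge k-1$, only deterministic drifts can be replaced. For $p<k-1$ the answer changes, under a controllability hypothesis on the leading part of $b$ which is generic for even $k$. If $\sigma$ is square with bounded inverse, the replaceable drifts are exactly the functions of time and of the current state. If $r<d$ and $\sigma$ has rank $r$ on a dense set, every drift is replaceable, and in fact the solutions with deterministic drift are dense among all processes adapted to $W$. With degenerate additive noise, the density theorem also covers the Lorenz--96 model for $d\ge7$ and large Galerkin truncations of the two-dimensional Navier--Stokes equations.
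\end{abstract}

\maketitle

\section{Introduction}

In stochastic control theory the control is normally allowed to react to the noise. A deterministic control is a function of time, fixed before any noise has been observed. Such controls are simple to implement, and optimality conditions for them are known even for stochastic partial differential equations \cite{SW}. It is natural to ask how much is lost by using them.

Ascione and D'Onofrio \cite{AD}, following the work \cite{ADKP} on additive noise, formulated this as an approximation problem. In the scalar linear equation $dX=[a(t)X+z(t)]dt+X\,dW$ they substitute a deterministic function for the stochastic drift $z$, and they minimize the expected distance between the two solutions. They characterize the minimizers of convex costs and construct minimizing families. Their analysis rests on the explicit solution of the linear equation.

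We study the same problem for the nonlinear equation
\begin{equation}\label{eq:sde}
\begin{cases}
dX(t)=[b(X(t))+z(t)]dt+\sigma(X(t))dW(t), & t\in[0,T],\\
X(0)=x_0\in\R^d,
\end{cases}
\end{equation}
where $W$ is an $r$-dimensional Brownian motion and $b$ is a polynomial of degree $k$. Let $X_u$ be the solution with a deterministic $u\in L^1(0,T;\R^d)$ in place of $z$, and for $p>0$ set
\begin{equation}\label{eq:J}
J_p[u]=\E\int_0^T|X(t)-X_u(t)|^pdt .
\end{equation}
We call $z$ \emph{$p$-replaceable} if $\inf_uJ_p[u]=0$. Both solutions are driven by the same noise and are compared path by path, so one might expect that no truly random drift is replaceable.

We prove that the answer depends on the position of $p$ relative to $k-1$. Suppose that $d\ge2$, that $b$ satisfies a non-explosion condition, that $\sigma$ is smooth, Lipschitz and of growth order less than $(k-1)/2$, and that $z$ is bounded and adapted to $W$. For $p\ge k-1$, only deterministic drifts are replaceable. For $p<k-1$, under a controllability hypothesis on the leading part of $b$, two other answers appear. With uniformly elliptic noise ($r=d$), the replaceable drifts are exactly those of the form $v(t,X(t))$. When $r<d$ and $\sigma$ has rank $r$ on a dense set, every drift is replaceable, however it depends on the past. In this last case a control chosen in advance makes the solution follow any prescribed adapted process over the whole time interval. The precise statement is Theorem~\ref{thm:main}. For the noise $X\,dW$ and the mean squared error considered in \cite{AD}, the transition occurs between degrees three and four.

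The exponent has a simple origin. Holding the state at distance $\mu$ from the origin for a time $\mu^{1-k}$ applies a linear map of order one to all realizations at once, at a cost $\mu^{p+1-k}$. Below the critical exponent these operations are almost free, and they can be combined into a feedback law. When $r<d$, the small scales of the state also have room for a record of the noise. When $r=d$ they do not.

The use of short, large controls to extract new directions from a polynomial drift goes back to Jurdjevic and Kupka \cite{JK}. Steering many trajectories of an ordinary differential equation by one control is the subject of ensemble controllability \cite{ABS,Ag}. The closest results we know are those of Agrachev and Kazandjian \cite{AK}, who approximate volume-preserving diffeomorphisms of tori by flows of $\dot x=f(x)+u(t)$, and of Beauchard and Pozzoli \cite{BP}, who study diffeomorphisms reachable in small time. Our Section~\ref{sec:short} is a stochastic and quantitative form of this method: to control the expectation in \eqref{eq:J} we need polynomial bounds on the controls, and we must account for the running cost.

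On the probabilistic side, Gy\"ongy \cite{Gy} showed that a non-degenerate It\^o process has the one-time marginals of an equation with Markovian coefficients. Lowther \cite{Lo} proved that the Markov property survives limits in law of one-dimensional diffusions under a one-sided Lipschitz bound on the drifts. He also gave a planar counterexample, in which a random variable is hidden in the fine scale of a noiseless coordinate. Our obstruction for $r=d$, Theorem~\ref{thm:markov}, concerns limits with a common noise. It holds in every dimension and assumes no bound on the approximating drifts.

Section~2 contains the hypotheses and the main theorem. Section~3 proves the necessary conditions for replaceability. Section~4 studies the maps that short deterministic controls can produce, and Section~5 uses them to construct minimizing families. Examples are given in Section~6, and an estimate on occupation measures is proved in Appendix~\ref{app}.

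\section{The nonlinear equation and the approximation problem}

\subsection{The nonlinear equation}
Let $W$ be an $r$-dimensional Brownian motion, $r\ge1$, on a filtered probability space $(\Omega,\cF,\bP,\cF_t)$, and let $\cF^W_t$ be its completed natural filtration. We write $B(x,\rho)$ for closed balls, $e_1,\dots,e_d$ for the standard basis and $\|\cdot\|$ for the operator norm. The letters $C,c$ denote positive constants that may change from line to line. The following hypotheses are always in force.
\begin{itemize}
\item[(\emph{H1})] $b:\R^d\to\R^d$ is a polynomial of degree $k\ge1$, and $\langle b(x),x\rangle\le C(1+|x|^2)$.
\item[(\emph{H2})] $\sigma:\R^d\to\R^{d\times r}$ is smooth and globally Lipschitz, and $|\sigma(x)|\le C(1+|x|)^\gamma$ for some $\gamma\in[0,1]$.
\end{itemize}

We recall some standard consequences of It\^o's formula and Gronwall's lemma. If $z$ is bounded and progressively measurable, or deterministic and integrable, then \eqref{eq:sde} has a unique strong solution, with moments of all orders. For bounded $z$ and $q>0$,
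\begin{equation}\label{eq:mom}
\E\sup_{t\le T}|X(t)|^q\le C_q(1+|x_0|+\|z\|_\infty)^q .
\end{equation}
If $u_n\to u$ in $L^1$, then $X_{u_n}\to X_u$ uniformly in probability.

We call \eqref{eq:sde} with $z=0$ the \emph{free equation}. For $x_0$ in a bounded set, small $\delta$ and $\sqrt\delta\le\rho\le1$, its solution satisfies
\begin{equation}\label{eq:exit}
\E\sup_{t\le\delta}|X(t)-x_0|^q\le C_q\delta^{q/2},\qquad
\bP\Big(\sup_{t\le\delta}|X(t)-x_0|\ge\rho\Big)\le Ce^{-c\rho^2/\delta}.
\end{equation}

For $k\ge2$, let $b_k$ be the homogeneous part of $b$ of degree $k$. Let $\cG$ be the set of finite products of the matrices $\exp Db_k(\xi)$, $\xi\in\R^d$. The sufficient conditions use one of the following hypotheses.
\begin{itemize}
\item[(\emph{H3})] $\cG$ is the group $GL^+(d)$ of matrices with positive determinant.
\item[(\emph{H3$'$})] $\cG=SL(d)$, and both $\dive b$ and $\sigma$ are constant.
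\end{itemize}
For even $k$, the requirement on $\cG$ is a Lie rank condition; see Section~\ref{sec:ex}.

\subsection{The approximation problem}
For $p>0$, let $\cL^p$ be the space of $\cF^W_t$-progressively measurable processes $Y$ in $\R^d$ with $\E\int_0^T|Y|^pdt<\infty$, with its usual metric. Let $\cX_p$ be the closure in $\cL^p$ of $\{X_u:u\in L^\infty(0,T;\R^d)\}$. Equalities between drifts are understood $dt\otimes\bP$-almost everywhere.

\begin{thm}\label{thm:main}
Let $d\ge2$ and $k\ge2$, and assume (H1) and (H2) with $2\gamma<k-1$. Let $z$ be bounded and $\cF^W_t$-progressively measurable.
\begin{itemize}
\item[(i)] If $p\ge k-1$, then $z$ is $p$-replaceable if and only if it is deterministic.
\item[(ii)] Let $0<p<k-1$ and assume (H3). Suppose that $r=d$ and that $\sigma(x)$ is invertible with uniformly bounded inverse. Then $z$ is $p$-replaceable if and only if $z(t)=v(t,X(t))$ for some Borel function $v$.
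\item[(iii)] Let $0<p<k-1$ and assume (H3) or (H3$'$). Suppose that $r<d$ and that $\sigma(x)$ has rank $r$ for $x$ in a dense set. Then $\cX_p=\cL^p$. In particular, every such $z$ is $p$-replaceable.
\end{itemize}
\end{thm}

\begin{rmk}
Below the critical exponent, the theorem does not treat $d=1$, noise with $2\gamma\ge k-1$, or non-degenerate noise under (\emph{H3$'$}).
\end{rmk}

\section{Necessary conditions for replaceability}

Neither (\emph{H3}) nor (\emph{H3$'$}) is used in this section, and $d\ge1$ is arbitrary.

\subsection{At and above the critical exponent}
Convergence in $L^{k-1}$ does not allow one to pass to the limit in $b(X_u)$. Subtracting an independent copy cancels the control and gains one degree.

\begin{thm}\label{thm:rigid}
Let $p>0$ satisfy $p\ge\max\{k-1,2\gamma\}$. If a bounded $\cF_t$-progressively measurable drift $z$ is $p$-replaceable, then it is deterministic.
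\end{thm}

\begin{proof}
Let $J_p[u_n]\to0$ and $X^n=X_{u_n}$. Along a subsequence, almost surely, $X^n\to X$ in $L^p(0,T)$ and for almost every $t$. Since $2\gamma\le p$, Vitali's theorem gives $\sigma(X^n)\to\sigma(X)$ in $L^2(0,T)$ almost surely. Along a further subsequence, the integrals $I^n=\int_0^\cdot\sigma(X^n)dW$ converge almost surely and uniformly to $I=\int_0^\cdot\sigma(X)dW$.

Work on $\Omega\times\Omega$, and mark the second copy of each process by a tilde. Since $u_n$ is deterministic, $D^n=X^n-\widetilde X^n$ satisfies
\begin{equation}\label{eq:diff}
D^n(t)=\int_0^t[b(X^n)-b(\widetilde X^n)]ds+I^n(t)-\widetilde I^n(t).
\end{equation}
The integrand is bounded by $h_n|D^n|$, where $h_n=C(1+|X^n|^{k-1}+|\widetilde X^n|^{k-1})$. Because $p\ge k-1$, the sequence $h_n$ converges in $L^1(0,T)$ almost surely. Gronwall's lemma gives $\sup_n\sup_t|D^n(t)|<\infty$ almost surely.

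The integrands in \eqref{eq:diff} are therefore uniformly integrable on $(0,T)$. Passing to the limit, we get
\[
X(t)-\widetilde X(t)=\int_0^t[b(X)-b(\widetilde X)]ds+I(t)-\widetilde I(t)
\]
for almost every $t$, and by continuity for every $t$. Comparison with \eqref{eq:sde} yields $z=\widetilde z$. Integrating over the second copy of $\Omega$ gives $z(t)=\E[z(t)]$.
\end{proof}

\subsection{Non-degenerate noise}
Let $r=d$. The next lemma, proved in Appendix~\ref{app}, says that a martingale close to a non-degenerate Brownian motion cannot avoid a set of substantial measure, however finely that set is distributed.

\begin{lem}\label{lem:occ}
Let $Q=[0,1]\times B(0,1)$. For all $C_0>0$ and $\eta\in(0,1)$ there is $\eps_0>0$ with the following property. Let $S$ be a matrix with $\|S\|,\|S^{-1}\|\le C_0$, let $M(t)=M(0)+\int_0^tZ\,dW$, and let $G\subset[0,1]\times\R^d$ be a Borel set. If
\[
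\bP(|M(0)|\le3)\ge\tfrac12,\qquad \E\int_0^1|Z-S|^2dt\le\eps_0,\qquad \int_0^1\bP((t,M(t))\notin G)dt\le\eps_0,
\]
then $|G\cap Q|\ge(1-\eta)|Q|$.
\end{lem}

\begin{thm}\label{thm:markov}
Suppose that $\sigma(x)$ is invertible for every $x$. Let $dX=\beta(t)dt+\sigma(X)dW$, where $\beta$ is progressively measurable and $\E\int_0^T|\beta|^2dt<\infty$. Let $X^n$ solve
\[
dX^n=b_n(t,X^n)dt+\sigma(X^n)dW,
\]
where each $b_n$ is smooth and gives a non-explosive equation. If $X^n\to X$ in $dt\otimes\bP$-measure, then $\beta(t)=V(t,X(t))$ for some Borel function $V$.
\end{thm}

\begin{proof}
We argue by contradiction. We shall find two values of the drift near the same point, and show that each of them needs almost all of the available volume. After passing to a subsequence, $X^n(t)\to X(t)$ almost surely for every $t$ in a set $\mathcal T$ of full measure.

\emph{Step 1: two values of the drift.} The conditional expectation $\E[\beta(t)\mid X(t)=x]$ has a jointly measurable version. So, if the conclusion fails, $\beta(s)$ is not a function of $X(s)$ for $s$ in a set of positive measure. Fix such an $s<T$ which is a Lebesgue point of $\beta:[0,T]\to L^2(\Omega)$, in the mean-square sense.

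With positive probability, the conditional law of $\beta(s)$ given $X(s)$ has two points in its support. Approximating them by rational points, we find $R>0$ and $\zeta_1\ne\zeta_2$ such that, with $\kappa=|\zeta_1-\zeta_2|/2$, the measures
\begin{equation}\label{eq:two}
\bP\big(X(s)\in\cdot\,,\ |X(s)|\le R,\ |\beta(s)-\zeta_i|\le\kappa/4\big),\qquad i=1,2,
\end{equation}
are not mutually singular. Fix $\eta>0$ with $2(1-\eta)>(1+\eta)^{2d}$.

Take $\phi\in C_c^\infty(\R^d;\R^d)$ equal to the identity on $B(0,R+2)$, and write $d\phi(X)=\widehat\beta\,dt+\Sigma\,dW$. On $\{|X(s)|\le R\}$ we have $\widehat\beta(s)=\beta(s)$ and $\Sigma(s)=\sigma(X(s))$. For $\eps>0$, let $\Omega_h\in\cF_s$ be the event
\[
\E\Big[\frac1h\int_s^{s+2h}\Big(|\widehat\beta(t)-\widehat\beta(s)|^2+|\Sigma(t)-\Sigma(s)|^2+\mathbf 1_{\{|X(t)-X(s)|>1\}}\Big)dt\,\Big|\,\cF_s\Big]\le\eps .
\]
By the choice of $s$ and the continuity of $X$, $\bP(\Omega_h)\to1$ as $h\to0$. Choose $h\le\eps$ with $t_1:=s+2h\in\mathcal T$, so small that the measures \eqref{eq:two} are still not mutually singular after restriction to $\Omega_h$. Then there is $x_*\in B(0,R)$ such that both events
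\[
A_i=\Omega_h\cap\{|X(s)|\le R,\ |X(s)-x_*|\le\sqrt h,\ |\beta(s)-\zeta_i|\le\kappa/4\}
\]
have positive probability. Write $\bP_i=\bP(\cdot\mid A_i)$ and $S=\sigma(x_*)$. Under $\bP_i$, the increments of $W$ after time $s$ are still Brownian. Below, $C$ does not depend on $\eps$, $h$ or $n$.

\emph{Step 2: martingale coordinates.} For $t\in[s,t_1)$ set
\[
M^n(t)=\E[\phi(X^n(t_1))\mid\cF_t],\qquad M(t)=\E[\phi(X(t_1))\mid\cF_t].
\]
By the Markov property, $M^n(t)=g_n(t,X^n(t))$. Interior regularity for the backward Kolmogorov equation gives $g_n\in C^{1,2}([s,t_1)\times\R^d)$. Hence
\[
dM^n=Z^ndW,\qquad Z^n(t)=D_xg_n(t,X^n(t))\,\sigma(X^n(t)).
\]
Since $t_1\in\mathcal T$, we have $M^n\to M$ uniformly in $L^2(\Omega)$. By It\^o's isometry, $Z^n$ converges in $L^2(dt\otimes\bP)$ to a process $Z$, and $dM=Z\,dW$.

Let $N(t)=\E[\int_s^{t_1}(\widehat\beta(\tau)-\widehat\beta(s))d\tau\mid\cF_t]$. Then $\E_i|N(t)|^2\le2\eps h^2$, and on $A_i$
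\begin{align*}
M(t)&=X(s)+2h\beta(s)+\int_s^t\Sigma\,dW+N(t)\\
&=\phi(X(t))+(t_1-t)\beta(s)+N(t)-\int_s^t(\widehat\beta(\tau)-\widehat\beta(s))d\tau .
\end{align*}
Put $I=[s,s+h]$. For small $\eps$, the first line gives $|M(s)-x_*|\le2\sqrt h$ on $A_i$, and
\begin{equation}\label{eq:Z}
\E_i\int_I|Z-\Sigma|^2dt\le2\eps h^2,\qquad \frac1h\E_i\int_I|Z-S|^2dt\le C\eps .
\end{equation}
The second line gives $\E_i|M(t)-\phi(X(t))-(t_1-t)\beta(s)|^2\le8\eps h^2$.

When $|X(t)-X(s)|\le1$, we have $\phi(X(t))=X(t)$, $\Sigma(t)=\sigma(X(t))$ and $\|\sigma(X(t))^{-1}\|\le C$. Also $(t_1-t)|\beta(s)-\zeta_i|\le\kappa h/2$. By Chebyshev's inequality,
\begin{equation}\label{eq:good}
\|Z(t)\sigma(X(t))^{-1}-\mathrm{Id}\|<\eta,\qquad |M(t)-X(t)-(t_1-t)\zeta_i|<\kappa h
\end{equation}
outside a subset of $I\times\Omega$ of $dt\otimes\bP_i$-measure at most $C\eps h$.

Now fix $n$ large. With a larger $C$, both \eqref{eq:good} and the second bound in \eqref{eq:Z} hold for $X^n,M^n,Z^n$, and $\bP_i(|M^n(s)-x_*|\le3\sqrt h)\ge1/2$.

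\emph{Step 3: counting volume.} Define
\[
E_i=\{(t,x)\in I\times\R^d:\ \|D_xg_n(t,x)-\mathrm{Id}\|<\eta,\ |g_n(t,x)-x-(t_1-t)\zeta_i|<\kappa h\}.
\]
These two sets are disjoint, because $(t_1-t)|\zeta_1-\zeta_2|\ge2\kappa h$ on $I$. Let $G_i$ be the image of $E_i$ under $(t,x)\mapsto(t,g_n(t,x))$. It is $\sigma$-compact, and Step~2 gives
\[
\int_I\bP_i((t,M^n(t))\notin G_i)dt\le C\eps h .
\]
Let $Q=I\times B(x_*,\sqrt h)$. If $\eps$ is small enough, Lemma~\ref{lem:occ} and parabolic scaling give $|G_i\cap Q|\ge(1-\eta)|Q|$.

On $E_i$ we have $|g_n(t,x)-x|\le Ch\le\eta\sqrt h$. So the points of $E_i$ that are mapped into $Q$ lie in $Q'=I\times B(x_*,(1+\eta)\sqrt h)$. By the area formula,
\[
2(1-\eta)|Q|\le\sum_{i=1}^2|G_i\cap Q|\le(1+\eta)^d\sum_{i=1}^2|E_i\cap Q'|\le(1+\eta)^{2d}|Q| .
\]
This contradicts the choice of $\eta$.
\end{proof}

\section{Maps realized by short controls}\label{sec:short}

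In this section and the next, $d\ge2$, $\max\{p,2\gamma\}<k-1$, and $\cG$ is $GL^+(d)$ or $SL(d)$. We write $X^x_u$ for the solution started at $x$.

\begin{defn}
A map $\phi$ is \emph{realized on $K\subset\R^d$ with precision $\lambda\ge1$ and size $N$} if there are $\tau\le1/\lambda$ and a deterministic control $u$ on $[0,\tau]$, with $\|u\|_\infty\le N$, such that for every $x\in K$
\[
\bP\Big(|X^x_u(\tau)-\phi(x)|\le\frac1\lambda,\quad\int_0^\tau|X_u^x(t)|^pdt\le\frac1\lambda\Big)\ge1-e^{-\lambda}.
\]
On this event we say that the control \emph{succeeds}.
\end{defn}

\begin{lem}\label{lem:comp}
Given maps $\phi_1,\dots,\phi_M$, put $\Phi_{i,j}=\phi_j\circ\dots\circ\phi_{i+1}$, with $\Phi_{i,i}$ the identity. Let $\Lambda\ge1$. Suppose that $\Phi_{i,j}$ is $\Lambda$-Lipschitz on $B(\Phi_{0,i}(x),1/\Lambda)$ for all $x\in K$ and $0\le i<j\le M$. Suppose also that each $\phi_{i+1}$ is realized on $\bigcup_{x\in K}B(\Phi_{0,i}(x),1/\Lambda)$ with precision $\mu\ge M\Lambda^3\lambda$ and size $N$. Then $\Phi_{0,M}$ is realized on $K$ with precision $\lambda$ and size $N$.
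\end{lem}

\begin{proof}
Concatenate the controls. Let $y_i$ be the state after the $i$-th one, and let $x_i=\Phi_{0,i}(x)$. We claim that $|y_j-x_j|\le j\Lambda/\mu$ if the first $j$ controls succeed. If this holds for smaller indices, then for $i\le j$ both $\phi_i(y_{i-1})$ and $y_i$ are within $i\Lambda^2/\mu\le1/\Lambda$ of $x_i$. The claim then follows from
\[
y_j-x_j=\sum_{i=1}^j\big[\Phi_{i,j}(y_i)-\Phi_{i,j}(\phi_i(y_{i-1}))\big].
\]
The total time and the total running cost are at most $M/\mu$. By the Markov property, the probability of a failure is at most $Me^{-\mu}\le e^{-\lambda}$.
\end{proof}

From now on $\lambda$ is large, and $\lambda^{O(1)}$ denotes a quantity bounded by a fixed power of $\lambda$. A class of maps depending on $\lambda$ is \emph{cheap} if, for each fixed $a\ge1$, its members are realized on $B(0,\lambda^a)$ with precision $\lambda^a$ and size $\lambda^{O(1)}$, uniformly over the class. Our classes are defined by requiring some parameters to be at most $\lambda$. It is then enough to treat $a=1$, and the bound $\lambda$ on the parameters may be replaced by $\lambda^{O(1)}$.

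We use two rules without further comment.
\begin{itemize}
\item By Lemma~\ref{lem:comp}, a composition of boundedly many cheap maps is cheap, provided their values and Lipschitz constants are $\lambda^{O(1)}$ on balls of radius $\lambda^{O(1)}$.
\item Maps that, for each $a$, are within $\lambda^{-a}$ of cheap maps on $B(0,\lambda^a)$ are cheap.
\end{itemize}

\begin{lem}\label{lem:pert}
Let $V$ be a constant field of norm at most $\lambda$, a linear field from a fixed bounded set, or the field $c_0y_1^ke_2$ with $c_0$ fixed. Suppose that on $[0,1]$
\[
dY=[V(Y)+V_1(Y)]ds+\Sigma(Y)dW,\qquad |Y(0)|\le\lambda,\qquad |V_1(y)|+|\Sigma(y)|\le\eps(1+|y|)^k .
\]
There is $C_1$ such that, if $\eps\le\lambda^{-C_1}$, then with probability at least $1-e^{-\lambda}$ the process $Y$ stays within $1/\lambda$ of the integral curve of $V$ issued from $Y(0)$.
\end{lem}

\begin{proof}
The integral curve is bounded by $C\lambda^k$. Stop $Y$ when its distance from the curve reaches $1$. Until then, $|V_1(Y)|+|\Sigma(Y)|\le C\eps\lambda^{k^2}$. By the exponential martingale inequality, the integrated perturbation is at most $C\eps\lambda^{k^2+1}$, outside an event of probability $e^{-\lambda}$. In the first two cases Gronwall's lemma concludes the proof. In the third, the coordinates other than $Y_2$ are estimated directly, and the error in $Y_2$ is then at most $\eps\lambda^{O(1)}$.
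\end{proof}

We apply the lemma through a \emph{three-stage control}. Let $A$ be an affine map with linear part $L$, such that $A$ and $A^{-1}$ are already known to be cheap. Realize $A$, apply a constant control $u$ for a time $\tau$, and realize $A^{-1}$. In the middle stage, $Y(s)=A^{-1}X(\tau s)$ solves
\begin{equation}\label{eq:stage}
dY=\tau L^{-1}[b(AY)+u]ds+\sqrt\tau L^{-1}\sigma(AY)d\widetilde W,\qquad s\in[0,1],
\end{equation}
for a Brownian motion $\widetilde W$. Below, $A$ and $\tau$ depend on a parameter $\mu$. We take $\mu$ to be a large power of $\lambda$, and then realize $A^{\pm1}$ with precision a large power of $\mu$. The errors, costs and failure probabilities of the outer stages are then negligible.

\begin{prop}\label{prop:affine}
The maps $x\mapsto Lx+\xi$ with $L\in\cG$ and $\|L\|,\|L^{-1}\|,|\xi|\le\lambda$ are cheap.
\end{prop}

\begin{proof}
For a translation, use \eqref{eq:stage} with $A$ the identity, $u=\xi/\tau$ and $\tau$ a large negative power of $\lambda$. Lemma~\ref{lem:pert} applies with $V=\xi$, and the running cost is at most $C\tau\lambda^p$.

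Next let $\xi$ lie in a fixed bounded set. Take $Ay=y+\mu\xi$, $u=-b(\mu\xi)$ and $\tau=\mu^{1-k}$. Then \eqref{eq:stage} has the form required in Lemma~\ref{lem:pert}, with
\begin{equation}\label{eq:small}
V(y)=Db_k(\xi)y,\qquad\eps=C\big(\mu^{-1}+\mu^{\gamma-(k-1)/2}\big).
\end{equation}
The running cost of the middle stage is at most $C\mu^{p+1-k}$. All these exponents are negative, so the matrices $\exp Db_k(\xi)$ are cheap.

Let $\cG_j$ be the compact set of products of $j$ matrices $\exp Db_k(\xi)$ with $|\xi|\le j$. These sets increase to $\cG$. By Baire's theorem one of them has an interior point in $\cG$. Multiplying by the inverse of that point, we see that some $\cG_j$ is a neighbourhood of the identity in $\cG$.

By the polar decomposition, every $L\in\cG$ with $\|L^{\pm1}\|\le\lambda$ is a product of $O(\log\lambda)$ elements of that neighbourhood. It is therefore a product of $O(\log\lambda)$ matrices $\exp Db_k(\xi)$ with bounded $\xi$. All partial products have norm $\lambda^{O(1)}$, and Lemma~\ref{lem:comp} applies.
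\end{proof}

\begin{prop}\label{prop:shear}
The shears $x\mapsto x+g(x_i)e_j$, where $i\ne j$ and $g:\R\to[-\lambda,\lambda]$ is $\lambda$-Lipschitz, are cheap.
\end{prop}

\begin{proof}
After conjugation by a signed permutation matrix, we may take $(i,j)=(1,2)$. Put $D_s=\diag(s,1/s,1,\dots,1)$. Conjugation by $D_s$ turns the shear by $x_1^l$ into the shear by $s^{l+1}x_1^l$.

\emph{Step 1: a shear of degree $k$.} There is $v$ such that $v$ and $b_k(v)$ are linearly independent. Otherwise $b_k(x)=q(x)x$ for a non-zero polynomial $q$, and $q\le0$ by (\emph{H1}). Then $\operatorname{tr}Db_k=(d+k-1)q$ would be non-positive and not identically zero, which excludes both $\cG=GL^+(d)$ and $\cG=SL(d)$.

Choose $L_0\in SL(d)$ and $c_0\ne0$ with $L_0e_1=v$ and $c_0L_0e_2=b_k(v)$. Use \eqref{eq:stage} with $A=L_0D_\mu$, $u=0$ and $\tau=\mu^{-k-1}$. We have
\[
b(Ay)=\mu^ky_1^kb_k(v)+O\big(\mu^{k-1}(1+|y|)^k\big),\qquad\|A^{-1}\|\le C\mu .
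\]
So Lemma~\ref{lem:pert} applies with $V(y)=c_0y_1^ke_2$ and the same $\eps$ as in \eqref{eq:small}. The running cost is at most $C\mu^{p-k-1}\lambda^{kp}$. Hence the shear by $c_0x_1^k$ is cheap.

\emph{Step 2: quadratic and cubic shears.} Conjugating and composing with affine maps, we obtain for $a=\lambda^{O(1)}$, $a\ge1$, the shear by
\[
c_0\big[a^{2-k}(x_1+a)^k-a^2-kax_1\big]=c_0\tbinom k2x_1^2+O\big(a^{-1}(1+|x_1|)^k\big).
\]
After conjugation by $D_s$, with $s$ of either sign, all shears by $\alpha x_1^2$ with $|\alpha|\le\lambda$ are cheap.

Now let $S(x)=x+\eps^{-1}x_1^2e_2$ and $T_\pm(x)=x\pm\eps^2x_2e_1$. A direct computation gives
\[
S^{-1}\circ T_\pm\circ S(x)=x\mp2x_1^3e_2+O\big(\eps(1+|x|)^4\big).
\]
Thus the shears by $\alpha x_1^3$ with $|\alpha|\le\lambda$ are also cheap.

\emph{Step 3: a bounded shear.} In the plane $(x_1,x_2)$, the Hamiltonian $-x_1^3x_2$ generates the flow
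\[
\Psi_t(x)=\big(x_1(1+2tx_1^2)^{-1/2},\ x_2(1+2tx_1^2)^{3/2},\ x_3,\dots,x_d\big).
\]
We claim that $\Psi_1$ is realized on $B(0,\lambda)$, and $\Psi_{-1}$ on $B(0,\lambda)\cap\{1-2x_1^2\ge1/\lambda\}$, with precision $\lambda$ and size $\lambda^{O(1)}$.

Apply Lemma~\ref{lem:comp} with $\phi_i=\Psi_{\pm1/M}$. By the explicit formula, the orbits are bounded by $\lambda^{O(1)}$, and the Lipschitz hypothesis holds with some $\Lambda=\lambda^{O(1)}$ independent of $M$. The Hamiltonian is a linear combination of $(x_1+lx_2)^4$, $l=0,\dots,4$. The flow of each of these is conjugate to a cubic shear by a fixed matrix in $SL(d)$. So, near the orbits, $\Psi_{\pm1/M}$ differs from a composition of five cheap maps by at most $\lambda^CM^{-2}$, with $C$ independent of $M$. It is therefore realized with precision $M^2/(2\lambda^C)$. This exceeds $M\Lambda^3\lambda$ when $M$ is a large power of $\lambda$, which proves the claim.

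Let $\psi(s)=(1+2s^2)^{-3/2}$. Then
\[
\Psi_{-1}(\Psi_1(x)+\alpha e_2)=x+\alpha\psi(x_1)e_2 .
\]
At $y=\Psi_1(x)$ we have $1-2y_1^2=(1+2x_1^2)^{-1}$. Hence the claim, used with a power of $\lambda$, and Lemma~\ref{lem:comp} show that these shears are cheap for $|\alpha|\le\lambda$. By affine conjugation, so are the shears by $\alpha\psi((x_1-a)/\eps)$ with $\eps\in(0,1]$ and $|\alpha|,|a|,1/\eps\le\lambda$.

\emph{Step 4: general shears.} Multiply $g$ by a Lipschitz cutoff equal to $1$ on $[-\lambda,\lambda]$ and to $0$ outside $[-2\lambda,2\lambda]$. The function $\psi$ is positive and integrable, with finite first moment. So the convolution of $g$ with the normalized kernel $\psi(\cdot/\eps)$ is within $C\lambda\eps$ of $g$. A Riemann sum of step $\eps^3$ approximates this convolution within $C\lambda^2\eps$.

Thus $g$ is within $1/(2\lambda)$ of a sum of $\lambda^{O(1)}$ functions from Step~3. Every partial composition of the corresponding shears is a shear with Lipschitz constant $\lambda^{O(1)}$, and Lemma~\ref{lem:comp} finishes the proof.
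\end{proof}

Under (\emph{H3}), contractions allow us to overwrite a coordinate. This gives arbitrary maps on a grid.

\begin{cor}\label{cor:reset}
Assume (H3), fix $R\ge1$ and let $K=[-R-2,R+2]^d$. Let $f:\R^d\to[-R,R]^d$ be constant on each cube of a grid $\theta+n^{-2}\Z^d$. For large $n$, there is a map $\phi:K\to[-R-\frac12,R+\frac12]^d$, realized on $K$ with precision $n^{12}$ and size $n^{O(1)}$, such that
\[
|\phi(x)-f(x)|\le n^{-12}
\]
for all $x\in K$ at distance at least $n^{-5}$ from the faces of the grid. The bounds are uniform in $f$ and $\theta$.
\end{cor}

\begin{proof}
Remove a margin $n^{-5}$ from each cube that meets $K$. Let $q_i$ be a piecewise linear function of $x_i$ which, on each reduced cube, equals the $i$-th integer index of the cube. These indices are $O(n^2)$. Add $\sum_{i\ge2}n^{3(i-1)}q_i(x_i)$ to $x_1$. Distinct reduced cubes $Q$ now project onto intervals $I_Q$ of the first axis which are at least $n^{-5}$ apart.

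There are $O(n^{2d})$ cubes. So we can choose points $y_Q$ within $n^{-13}$ of $f(Q)$ whose second coordinates are $n^{-2d-14}$-separated. Choose piecewise linear functions $g_1,\dots,g_d$, bounded by $R+\frac14$ and $n^{O(1)}$-Lipschitz, with
\[
g_2=(y_Q)_2\ \text{ on }I_Q,\qquad g_i((y_Q)_2)=(y_Q)_i\quad(i\ne2).
\]
Replace $x_2$ by $\eps x_2+g_2(x_1)$, and then replace each $x_i$, $i\ne2$, by $\eps x_i+g_i(x_2)$. If $\eps$ is a large negative power of $n$, the resulting map has the required values. It is a composition of boundedly many maps from Propositions~\ref{prop:affine} and~\ref{prop:shear}.
\end{proof}

\section{Minimizing families}

We keep the assumptions of Section~\ref{sec:short}, and write $\delta=T/n$ and $t_j=j\delta$. Hypothesis (\emph{H3}) is assumed in the first three subsections.

\subsection{Sampled feedback}
Fix $R\ge1$ with $x_0\in[-R,R]^d$. A \emph{scheme} consists of Borel maps $f_j:\R^d\to[-R,R]^d$ and offsets $\theta_j\in[0,n^{-2})^d$, for $0\le j<n$. Let $\pi_j(x)$ be the centre of the half-open cube of the grid $\theta_j+n^{-2}\Z^d$ that contains $x$. The process $Y$ of the scheme solves the free equation on each $[t_j,t_{j+1})$, with
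\[
Y(0-)=x_0,\qquad Y(t_j)=f_j\big(\pi_j(Y(t_j-))\big).
\]
Let $\Gamma$ be the event that, for some $j$, $Y(t_j-)$ is within $n^{-4}$ of a face of the $j$-th grid.

\begin{prop}\label{prop:shadow}
There are $C$ and $\eps_n\to0$ such that, for large $n$ and every scheme, some bounded deterministic $u$ satisfies
\[
\E\int_0^T|X_u-Y|^pdt\le\eps_n+C\,\bP(\Gamma).
\]
\end{prop}

\begin{proof}
At time $t_j$ apply the control given by Corollary~\ref{cor:reset} for $f_j\circ\pi_j$. We call this a burst; it lasts $\tau_j\le n^{-12}$. Between bursts set $u=0$. Then $\|u\|_\infty=n^{O(1)}$.

Let $\Omega_1$ be the event that all bursts succeed, that $Y$ stays in $K$, and that $X_u$ stays in $K$ between bursts. A successful burst starting in $K$ ends in $[-R-1,R+1]^d$. Hence \eqref{eq:exit} gives $\bP(\Omega_1^c)\le Cne^{-cn}$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, $\Omega_1^c$ contributes at most $n^{O(1)}e^{-cn}$ to the expectation. On $\Omega_1$, the bursts contribute at most $Cn^{-11}$, and $|X_u-Y|\le C$ at all other times.

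Suppose that $X_u(t_j)\in K$, that $|X_u(t_j)-Y(t_j-)|\le n^{-5}$, and that $Y(t_j-)$ is not within $n^{-4}$ of a face. If the burst succeeds, then $|X_u(t_j+\tau_j)-Y(t_j)|\le2n^{-12}$. During the burst, $Y$ moves by at most $Cn^{-6}$ in $L^2$.

Afterwards both processes solve the free equation, whose coefficients are Lipschitz on $K$. Stopped on leaving $K$, their maximal distance on $[t_j+\tau_j,t_{j+1})$ is at most $Cn^{-6}$ in $L^2$. It exceeds $n^{-5}$ with probability at most $Cn^{-2}$.

Summing over $j$, we find that $|X_u-Y|\le n^{-5}$ between bursts on $\Omega_1\setminus\Gamma$, outside an event of probability $C/n$.
\end{proof}

We choose the offsets $\theta_j$ independently and uniformly, independently of $W$. The maps $f_j$ may depend on further random parameters, independent of $W$ and of these offsets. Let $\widehat\E$ denote the expectation over the noise and all the parameters. Since $Y(t_j-)$ is independent of $\theta_j$, we have $\widehat\E\mathbf 1_\Gamma\le C/n$. For $Z\in\cL^p$, apply Proposition~\ref{prop:shadow} for each value of the parameters and average. This gives
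\begin{equation}\label{eq:avg}
\inf_{u\in L^\infty}\E\int_0^T|X_u-Z|^pdt\le2^p\liminf_{n\to\infty}\widehat\E\int_0^T|Y-Z|^pdt .
\end{equation}
The random parameters serve only to prove this inequality; the infimum is over deterministic controls.

\subsection{Non-degenerate noise}

\begin{thm}\label{thm:feedback}
Under the hypotheses of Theorem~\ref{thm:main}(ii), if $z(t)=v(t,X(t))$ with $v$ Borel, then $X\in\cX_p$.
\end{thm}

\begin{proof}
Suppose first that $v$ is smooth with compact support. Let $f_j(x)$ be the projection of $x+\delta v(t_j,x)$ onto $[-R,R]^d$, and let $\tau_R$ be the exit time of $X$ from $[-R+2,R-2]^d$. As long as $t\le\tau_R$ and $|Y-X|\le1$, the projection is inactive, and
\[
Y(t)=x_0+\int_0^t[b(Y)+v(s,Y)]ds+\int_0^t\sigma(Y)dW+\rho_n(t).
\]
Here $\rho_n$ consists of rounding errors of total size $O(1/n)$ and the error of a Riemann sum. By \eqref{eq:exit}, $\sup_t|\rho_n(t)|\to0$ in $L^2$. Gronwall's lemma shows that $Y\to X$ in probability, uniformly up to $\tau_R$. Using \eqref{eq:mom} and \eqref{eq:exit}, we obtain
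\[
\limsup_n\widehat\E\int_0^T|Y-X|^pdt\le C\,\E\Big[\big(R+\sup_t|X(t)|\big)^p;\ \tau_R\le T\Big],
\]
with $C$ independent of $R$. The right side tends to $0$ as $R\to\infty$, so $X\in\cX_p$ by \eqref{eq:avg}.

In general we may take $v$ bounded. Choose uniformly bounded, smooth, compactly supported $v_m$ with $v_m(t,X(t))\to z(t)$ in $L^2(dt\otimes\bP)$. Let $X^m$ be the solution with feedback $v_m$, so that $X^m\in\cX_p$. Set
\[
h_m(t)=\sigma(X(t))^{-1}[z(t)-v_m(t,X(t))],\qquad W^m=W+\int_0^\cdot h_m\,dt .
\]
The processes $h_m$ are uniformly bounded and tend to $0$ in $L^2$. By Girsanov's theorem, $W^m$ is a Brownian motion under a measure $\mathbb Q_m$ whose density tends to $1$ in $L^1(\bP)$. Moreover, $X$ solves the equation with feedback $v_m$ and noise $W^m$. So the law of $(X^m,W)$ under $\bP$ is the law of $(X,W^m)$ under $\mathbb Q_m$, and it converges weakly to the law of $(X,W)$.

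For every continuous map $H$ between the path spaces, it follows that
\[
\E[1\wedge\|X^m-H(W)\|_\infty]\to\E[1\wedge\|X-H(W)\|_\infty].
\]
The limit can be made arbitrarily small, since $X$ is a measurable function of $W$. Hence $X^m\to X$ in probability, and in $\cL^p$ by \eqref{eq:mom}.
\end{proof}

\subsection{Degenerate noise}
Call a process \emph{elementary} if, for some $m$ and $s_i=iT/m$,
\begin{equation}\label{eq:elem}
Z(t)=F_i(W(s_1),\dots,W(s_i)),\qquad t\in[s_i,s_{i+1}),\quad0\le i<m,
\end{equation}
with $F_i$ bounded and Lipschitz. Elementary processes are dense in $\cL^p$, by the density of simple processes and martingale convergence. In \eqref{eq:elem}, $m$ may be replaced by any multiple.

The next proof rests on a count. One time step blurs the state by about $n^{-1/2}$, so a small ball holds about $n^{d/2}$ distinguishable positions. Keeping track of $W$ requires only about $n^{r/2}$ of them.

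\begin{thm}\label{thm:dense}
Assume (H3). If $r<d$ and $\sigma$ has rank $r$ on a dense set, then $\cX_p=\cL^p$.
\end{thm}

\begin{proof}
Fix an elementary process $Z$ and $\eps\in(0,1)$. Let $q:\R^r\to\R^r$ be a Borel map with finite range such that $|q(w)-w|\le\eps$ for $|w|\le1/\eps$. A \emph{word} is a sequence $\alpha$ of $i<m$ values of $q$. For each word choose a point $y(\alpha)$ within $\eps$ of $F_i(\alpha)$, so that these points are distinct and $\sigma$ has rank $r$ at each of them. Near these points the left inverse $\sigma^+=(\sigma^\top\sigma)^{-1}\sigma^\top$ is bounded. Take $R$ so large that they all lie in $(-R,R)^d$.

\emph{Step 1: the code.} Let $n$ be a large multiple of $m$, and put
\[
\eta=\frac1{8d},\qquad\kappa=n^{-1/2-\eta},\qquad\ell=n^{-1/2+\eta}.
\]
A \emph{label} is a point $\xi\in\Z^r$ with $|\xi|\le n^{1/2+2\eta}$. There are $O(n^{r(1/2+2\eta)})$ labels. A ball of radius $n^{-\eta}$ contains an $\ell$-separated set of $cn^{d(1/2-2\eta)}$ points. Since $r\le d-1$,
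\[
d(\tfrac12-2\eta)-r(\tfrac12+2\eta)\ge\tfrac12-2\eta(2d-1)>0 .
\]
So we can assign to each word and label a \emph{codeword} $\mathbf c(\alpha,\xi)\in B(y(\alpha),n^{-\eta})$, with all codewords at mutual distance at least $\ell$.

Let $\vartheta_0=0$, and let $\vartheta_1,\dots,\vartheta_{n-1}$ be independent parameters, uniform in $[0,\kappa)^r$. At time $t_j$ the label $\xi$ stands for the estimate $w=\vartheta_j+\kappa\xi$ of $W(t_j)$. Shifting the lattice at random is the classical device of dithering \cite{Sc}, which makes rounding errors unbiased.

\emph{Step 2: the scheme.} Let $f_0\equiv\mathbf c(\emptyset,0)$. To define $f_{j+1}(x)$, suppose that $|x-\mathbf c|<\ell/2$ for a codeword $\mathbf c=\mathbf c(\alpha,\xi)$, which is then unique. Round
\begin{equation}\label{eq:update}
\vartheta_j+\kappa\xi+\sigma^+(\mathbf c)\,[x-\mathbf c-\delta b(\mathbf c)]
\end{equation}
to the nearest point $w'=\vartheta_{j+1}+\kappa\xi'$ of $\vartheta_{j+1}+\kappa\Z^r$. If $t_{j+1}$ is one of the times $s_i$, form $\alpha'$ by appending $q(w')$ to $\alpha$; otherwise let $\alpha'=\alpha$. If $\xi'$ is a label, set $f_{j+1}(x)=\mathbf c(\alpha',\xi')$. In all remaining cases set $f_{j+1}(x)=0$.

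\emph{Step 3: the record is accurate.} Let $w_0=0$. As long as no step has failed, $Y(t_j)$ is a codeword $\mathbf c$. We then let $w_{j+1}$ be the rounded value of \eqref{eq:update}, computed with this codeword and with $x=\pi_{j+1}(Y(t_{j+1}-))$. We say that step $j+1$ \emph{fails} if $Y$ moves by more than $\ell/4$ during $[t_j,t_{j+1})$, or if $\xi'$ is not a label. If it does not fail, $Y(t_{j+1})$ is the codeword that records $w_{j+1}$.

Let $\nu$ be the first failing step, with $\nu=n-1$ if there is none. For $j<\nu$,
\begin{multline*}
w_{j+1}-w_j-[W(t_{j+1})-W(t_j)]=\rho_{j+1}+\sigma^+(\mathbf c)\int_{t_j}^{t_{j+1}}[\sigma(Y)-\sigma(\mathbf c)]dW\\
+\sigma^+(\mathbf c)\int_{t_j}^{t_{j+1}}[b(Y)-b(\mathbf c)]dt+O(n^{-2}),
\end{multline*}
where $\rho_{j+1}$ is the rounding error. The parameter $\vartheta_{j+1}$ is independent of \eqref{eq:update} and of the past, so $\rho_{j+1}$ is conditionally uniform on $[-\kappa/2,\kappa/2]^r$.

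The first two terms on the right are thus martingale differences. By \eqref{eq:exit}, their second moments are $O(\kappa^2)$ and $O(\delta^2)$, while the remaining terms are $O(\delta^{3/2})$ in $L^2$. Doob's inequality gives
\[
\widehat\E\max_{j\le\nu}|w_j-W(t_j)|^2\le C(n\kappa^2+n\delta^2+n^2\delta^3)\le Cn^{-2\eta}.
\]

A label can go out of range only if $|w_\nu|\ge n^\eta/2$. By the last estimate, this has probability tending to $0$. By \eqref{eq:exit}, the probability that $Y$ moves by more than $\ell/4$ during some interval is at most $Cn\exp(-cn^{2\eta})$.

Hence, with probability tending to $1$, no step fails and $\max_j|w_j-W(t_j)|\le\eps$. If in addition $\sup_t|W(t)|\le1/\eps-1$, then $|Y(t)-Z(t)|\le C\eps+n^{-\eta}+\ell$ for all $t<T$. The moments of $Y$ are bounded, so
\[
\limsup_n\widehat\E\int_0^T|Y-Z|^pdt\le C\eps^p+C\,\bP\big(\sup_t|W(t)|>1/\eps-1\big)^{1/2},
\]
with $C$ independent of $\eps$. By \eqref{eq:avg}, $Z\in\cX_p$.
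\end{proof}

\subsection{Volume-preserving leading terms}
Under (\emph{H3$'$}) coordinates cannot be overwritten. We keep the record in a direction transverse to the noise instead.

\begin{thm}\label{thm:denseSL}
Assume (H3$'$). If $\sigma$ has rank $r<d$, then $\cX_p=\cL^p$.
\end{thm}

\begin{proof}
After a rotation, the range of $\sigma$ is $\R^r\times\{0\}$. Write $x=(x',x'')\in\R^r\times\R^{d-r}$, and let $Ax=(\dive b)\,x_de_d$. Fix an elementary process \eqref{eq:elem}.

\emph{Step 1: cancelling the nonlinearity.} Let $\Phi_0,\dots,\Phi_{m-1}$ be finite compositions of shears $x\mapsto x+g(x_i)e_j$ with $g$ bounded and Lipschitz. Let $Y$ solve
\[
dY=AY\,dt+\sigma\,dW\ \text{ on each }[s_i,s_{i+1}),\qquad Y(0-)=x_0,\qquad Y(s_i)=\Phi_i(Y(s_i-)).
\]
We claim that $Y\in\cX_p$.

The polynomial field $V(x)=Ax-b(x)$ is divergence free. Following Anders\'en \cite{An}, we split it into shear fields. Integrating its first $d-1$ components in $x_d$, we write it as a finite sum of fields $\partial_dH\,e_i-\partial_iH\,e_d$ with $H$ polynomial and $i<d$. Each $H$ is a linear combination of powers of linear forms. When $H$ is such a power, the flow of the field is a polynomial shear in suitable unimodular coordinates.

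By Proposition~\ref{prop:shear} and a cutoff, these shears are cheap. The composition of their time-$\delta$ maps is a cheap map $\phi$, and for small $\eta>0$
\[
\phi(x)=x+\delta V(x)+O(n^{-2+C\eta}),\qquad|x|\le2n^\eta .
\]

Let $n$ be a multiple of $m$. At each $t_j$ realize $\phi$ with precision $n^{12}$, preceded by $\Phi_i$ if $t_j=s_i$. Set $u=0$ between these bursts. Outside an event whose probability decays faster than every power of $n$, the following hold:
\begin{itemize}
\item $|Y|\le n^\eta$ on $[0,T)$;
\item $W$ oscillates by at most $n^{-1/2+\eta}$ on each step, and by at most $n^{-2}$ on each burst;
\item every burst that starts in $B(0,2n^\eta)$ succeeds.
\end{itemize}
In that case, apart from the maps $\Phi_i$, one step of either $X_u$ or $Y$ sends a point $x\in B(0,2n^\eta)$ to
\[
x+\delta Ax+\sigma[W(t_{j+1})-W(t_j)]+O(n^{-3/2+C\eta}).
\]
Take $C\eta\le1/4$. The maps $\Phi_i$ are Lipschitz, so induction and the discrete Gronwall lemma give $|X_u-Y|\le Cn^{-1/4}$ between bursts. The bursts have vanishing total cost. The exceptional event is negligible by \eqref{eq:mom}, since $\|u\|_\infty=n^{O(1)}$. This proves the claim.

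\emph{Step 2: the choice of $\Phi_i$.} Fix $\eps\in(0,1)$, a large $L$ and a small $\rho$. A \emph{cell} is a cube of the grid $\eps\Z^r$ contained in $[-L,L]^r$, with a margin $\rho$ removed. For a sequence $\alpha$ of $i<m$ cells, let $\Omega_\alpha$ be the event that $Y'(s_1-),\dots,Y'(s_i-)$ lie in these cells. We choose inductively the maps $\Phi_i$ and points $y(\alpha)$ with distinct last coordinates such that, on $\Omega_\alpha$,
\begin{equation}\label{eq:ind}
Y''(s_i)=y''(\alpha),\qquad|Y'(s_i)-y'(\alpha)|\le\sqrt r\,\eps,\qquad|y(\alpha)-Z(s_i)|\le C_m\eps .
\end{equation}
Start with the translation $\Phi_0$ that sends $x_0$ to $y(\emptyset)=Z(0)$.

Suppose the construction is done up to $i-1$, and let $\alpha$ have length $i$. Between jumps, the increments of $Y'$ are a fixed invertible linear image of those of $W$. So $\alpha$ determines $W(s_1),\dots,W(s_i)$ on $\Omega_\alpha$ up to an error $C_m\eps$. Choose $y(\alpha)$ within $\eps$ of the value of $F_i$ at these estimates, keeping the last coordinates distinct.

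On $\Omega_\alpha$, the point $Y(s_i-)$ lies in a flat box: the product of the last cell of $\alpha$ and a point of $\R^{d-r}$. The last coordinate of that point identifies the earlier cells. We translate each box so that its centre becomes $y(\alpha)$, by the following shears.
\begin{enumerate}
\item Add to $x_d$ small multiples of functions of $x_1,\dots,x_r$ that are constant on cells, so that different boxes have different values of $x_d$.
\item Add a function of $x_d$ to $x_1$, so that the boxes have disjoint projections on the first axis.
\item Add a function of $x_1$ to $x_d$, so that $x_d=y_d(\alpha)$ on each box.
\item Add functions of $x_d$ to the other coordinates, so that each centre becomes $y(\alpha)$.
\end{enumerate}
This defines $\Phi_i$ and gives \eqref{eq:ind}. All these functions can be taken piecewise linear and bounded by $C_{m,\eps}L^{rm}$, independently of $\rho$.

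The increments of $Y'$ are non-degenerate Gaussian vectors. So the probability that some $Y'(s_i-)$, $i\ge1$, misses all cells is at most $Ce^{-cL^2}+o(1)$ as $\rho\to0$. For fixed $m$ and $\eps$, this event contributes arbitrarily little to $\E\int|Y-Z|^pdt$ if we take first $L$ large and then $\rho$ small. On its complement,
\[
|Y(t)-Z(t)|\le C_m\eps+C/m+|\sigma(W(t)-W(s_i))|,\qquad t\in[s_i,s_{i+1}),
\]
with $C$ independent of $m$. Taking first $m$ large and then $\eps$ small, we conclude that $Z\in\cX_p$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:rigid}, since a deterministic drift is trivially replaceable. In part (ii), sufficiency is Theorem~\ref{thm:feedback}. For necessity, let $J_p[u_n]\to0$. By the continuity of $u\mapsto X_u$, there are smooth functions $\widetilde u_n$ with $X_{\widetilde u_n}\to X$ in measure. Theorem~\ref{thm:markov} applies with $b_n=b+\widetilde u_n$ and $\beta=b(X)+z$. Part (iii) consists of Theorems~\ref{thm:dense} and~\ref{thm:denseSL}.
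\end{proof}

The density statement also determines the infimum for general costs, and for drifts that contain randomness independent of $W$.

\begin{cor}\label{cor:value}
Let $b$, $\sigma$ and $p$ be as in Theorem~\ref{thm:main}(iii), and let $z$ be bounded and $\cF_t$-progressively measurable. If $F$ is continuous and $|F(t,\xi)|\le C(1+|\xi|^p)$, then
\[
\inf_{u\in L^1}\E\int_0^TF(t,X-X_u)dt=\inf_{Y\in\cL^p}\E\int_0^TF(t,X-Y)dt .
\]
In particular, if $k\ge4$, then
\[
\inf_{u\in L^1}J_2[u]=\int_0^T\E\big|X(t)-\E[X(t)\mid\cF_t^W]\big|^2dt .
\]
\end{cor}

\begin{proof}
The functional on the right is continuous on $\cL^p$, and the processes $X_u$ form a dense subset. The second formula is the orthogonal projection onto $\cL^2$.
\end{proof}

\begin{rmk}
If $X_u=X$, then $u=z$. So $J_p$ has no minimizer when $z$ is replaceable but not deterministic, even if $p>1$ and the running cost is strictly convex.
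\end{rmk}

\section{Examples}\label{sec:ex}

Let $\mathfrak g$ be the Lie algebra generated by the matrices $Db_k(\xi)$. By homogeneity, $\cG$ contains $\exp(tDb_k(\xi))$ for all $t\ge0$. We use two facts from \cite{JS}. First, $\cG$ has non-empty interior in the connected Lie group with algebra $\mathfrak g$. Second, it equals that group if the family of generators is symmetric. For even $k$ the family is symmetric, because $Db_k(-\xi)=-Db_k(\xi)$. In that case $\cG=GL^+(d)$ if and only if $\mathfrak g=\mathfrak{gl}(d)$, and $\cG=SL(d)$ if and only if $\mathfrak g=\mathfrak{sl}(d)$.

\subsection{Dyadic models}
For non-zero constants $c_1,\dots,c_{d-1}$, let
\begin{equation}\label{eq:dyadic}
b_k(x)=\sum_{j=1}^{d-1}c_jx_j^{k-1}(x_je_{j+1}-x_{j+1}e_j).
\end{equation}
For $k=2$ this is a truncation of the dyadic model of fluid motion; see \cite{KP}.

\begin{prop}\label{prop:dyadic}
For all $d\ge2$ and $k\ge2$, the sum of \eqref{eq:dyadic} and any affine field satisfies (H1) and (H3). For even $k$, (H3) holds on an open dense subset of the space of homogeneous fields of degree $k$ with $\langle b_k(x),x\rangle=0$.
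\end{prop}

\begin{proof}
The field \eqref{eq:dyadic} is orthogonal to $x$, which gives (\emph{H1}). Let $E_{i,j}$ be the matrix units, put $A_j=kE_{j+1,j}-E_{j,j+1}$, and let $c_0=c_d=0$. Then
\[
Db_k(\xi)=\sum_{j=1}^{d-1}c_j\big[\xi_j^{k-1}A_j-(k-1)\xi_j^{k-2}\xi_{j+1}E_{j,j}\big].
\]
Bracketing $A_j$ once and twice with $E_{j,j}$ gives two matrices that span $E_{j,j+1}$ and $E_{j+1,j}$. Thus the matrices $A_j$ and $E_{j,j}$, $j<d$, generate $\mathfrak{gl}(d)$.

If $k=2$, then $Db_2(e_j)=c_jA_j-c_{j-1}E_{j-1,j-1}$. Taking $j=d$ gives $E_{d-1,d-1}\in\mathfrak g$. If $E_{j,j}\in\mathfrak g$, its double bracket with $Db_2(e_j)$ gives $A_j\in\mathfrak g$, and hence $E_{j-1,j-1}\in\mathfrak g$ when $j>1$. So $\mathfrak g=\mathfrak{gl}(d)$, and (\emph{H3}) holds.

If $k\ge3$, then for $j<d$
\[
Db_k(e_j)=c_jA_j,\qquad Db_k(e_j\pm e_{j+1})=c_jA_j+(\pm1)^{k-1}c_{j+1}A_{j+1}\mp(k-1)c_jE_{j,j}.
\]
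Again $\mathfrak g=\mathfrak{gl}(d)$. The groups $\exp(tA_j)$ are periodic, so they lie in $\cG$. By Trotter's formula, the closure of $\cG$ also contains $\exp(tE_{j,j})$ for all real $t$. Hence $\cG$ is dense in $GL^+(d)$. For any $L\in GL^+(d)$, the open set $(\operatorname{int}\cG)^{-1}L$ meets $\cG$, so $L\in\cG$.

Finally, $\mathfrak g=\mathfrak{gl}(d)$ is a Zariski open condition on $b_k$, and \eqref{eq:dyadic} shows that it is not empty.
\end{proof}

For even $k$, (\emph{H1}) forces $\langle b_k(x),x\rangle=0$. So (\emph{H3}) is generic among all admissible leading parts of even degree.

\subsection{The mean squared error with linear multiplicative noise}
Take a scalar Brownian motion and $\sigma(x)=x$, as in \cite{AD}.

\begin{cor}
Let $d\ge2$, let $b$ satisfy (H1), and let $dX=[b(X)+z(t)]dt+X\,dW$, with $z$ bounded and $\cF_t^W$-progressively measurable. If $k\le3$, then $\inf_uJ_2[u]>0$ unless $z$ is deterministic. If $k\ge4$ and (H3) holds, then $\inf_uJ_2[u]=0$ for every $z$.
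\end{cor}

\begin{proof}
Apply Theorems~\ref{thm:rigid} and~\ref{thm:main}(iii) with $p=2$ and $\gamma=r=1$.
\end{proof}

By Proposition~\ref{prop:dyadic}, the planar fields $b(x)=x_1^{k-1}(-x_2,x_1)$ already show this transition.

\subsection{Lorenz--96 and Galerkin--Navier--Stokes systems}
In these systems $b$ is the sum of an affine field and a quadratic field that conserves volume and a Euclidean norm. So (\emph{H1}) holds with $k=2$, and $\dive b$ is constant. The identity $\mathfrak g=\mathfrak{sl}(d)$ was established, for the study of Lyapunov exponents, in two cases:
\begin{itemize}
\item by Bedrossian, Blumenthal and Punshon-Smith \cite{BBP} for the Lorenz--96 nonlinearity, with components $(x_{j+1}-x_{j-2})x_{j-1}$, $j\in\Z/d\Z$, when $d\ge7$;
\item by Bedrossian and Punshon-Smith \cite{BPS} for the vorticity equation on a two-dimensional rectangular torus, truncated to the frequencies $|l|_\infty\le N$, when $N\ge392$.
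\end{itemize}
With additive noise of rank $r<d$, these systems satisfy (\emph{H3$'$}). A deterministic force, acting on all coordinates, can therefore make the solution follow any process in $\cL^p$ with arbitrarily small error when $p<1$. When $p\ge1$, it cannot replace any bounded random force.

\appendix
\section{Occupation measures: proof of Lemma~\ref{lem:occ}}\label{app}

We use the weak-type estimate for parabolic singular integrals \cite{FR}. Let $f$ be smooth, integrable on $\R^{1+d}$ together with its derivatives, and zero for $t\le-1$. Then the Duhamel solution of $(\partial_t-\frac12\Delta)w=\partial_i\partial_jf$ satisfies
\begin{equation}\label{eq:weak}
|\{|w|>a\}|\le C\|f\|_{L^1}/a,\qquad a>0 .
\end{equation}
By a linear change of variables, the same holds for the operator $\mathcal A=\frac12\sum_{i,j}(SS^\top)_{ij}\partial_i\partial_j$ in place of $\frac12\Delta$, with $C=C(d,C_0)$. The idea of applying such an estimate to a positive measure that almost solves a constant-coefficient equation is taken from De Philippis and Rindler \cite{DR}.

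\begin{proof}[Proof of Lemma~\ref{lem:occ}]
Extend $Z$ by $S$ for $t>1$. Define measures on $\R^{1+d}$, vanishing for $t<0$, by
\[
\mu(dt,dx)=\bP(M(t)\in dx)\,dt,\qquad\nu(dt,dx)=\tfrac12\E\big[ZZ^\top(t)-SS^\top;\ M(t)\in dx\big]dt .
\]
For $\eps_0\le1$, the total variation of $\nu$ is at most $C\sqrt{\eps_0}$. Let $h(t,\cdot)$ be the density of $M(0)+SW(t)$, with $h=0$ for $t\le0$. It\^o's formula gives, in the sense of distributions,
\[
(\partial_t-\mathcal A)(\mu-h)=\sum_{i,j}\partial_i\partial_j\nu_{ij}.
\]

Convolve with a compactly supported radial mollifier in $\R^{1+d}$. The mollified difference $\mu-h$ is bounded and vanishes for $t\le-1$, so it is the Duhamel solution, and \eqref{eq:weak} applies. As the mollifier concentrates, the mollifications of $\mu$ converge almost everywhere to the density $\mu_{ac}$ of its absolutely continuous part. By Fatou's lemma,
\[
|\{|\mu_{ac}-h|>a\}|\le C\sqrt{\eps_0}/a .
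\]

Let $Q_1=[\eta/2,1]\times B(0,1)$. Since $\bP(|M(0)|\le3)\ge1/2$, there is $a=a(d,C_0,\eta)>0$ with $h\ge2a$ on $Q_1$. Therefore
\[
\eps_0\ge\mu(Q_1\setminus G)\ge a\big(|Q_1\setminus G|-C\sqrt{\eps_0}/a\big).
\]
It follows that $|Q\setminus G|\le\eta|Q|/2+(\eps_0+C\sqrt{\eps_0})/a$. This is at most $\eta|Q|$ when $\eps_0$ is small.
\end{proof}

\end{document}
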